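# A Short Convergence Proof of a Quasi-Newton Method for Normal Maps with Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Han–Sun theorem on a Broyden method for $H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0$, with $C$ polyhedral. The assumptions are the original ones: $F$ is continuously differentiable, $F'$ is Lipschitz near the projection of a solution $x^*$, the Han–Sun generalized Jacobians at $x^*$ are nonsingular, and the starting point and matrix are sufficiently accurate. We show that one scalar function decreases at each step by at least a fixed multiple of the squared error ratio. A single induction then gives both the existence of the iterates and their Q-superlinear convergence, with no separate stage for linear convergence or for the Dennis–Moré condition.

**Key Words.** Normal maps, quasi-Newton methods, potential functions, Q-superlinear convergence.

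## 1. Introduction

Let $F:\Re^n\to\Re^n$ be continuously differentiable, and let $\Pi_C$ be the Euclidean projector onto a nonempty polyhedron

$$C=\{x\mid Ax\le a,\ Bx=b\},$$

where $A\in\Re^{m\times n}$, and $B\in\Re^{p\times n}$ has rank $p$. The variational inequality given by $F$ and $C$ is equivalent to the normal map equation (Ref. 1)

$$H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0. \tag{1}$$

Han and Sun (Ref. 2) proposed a method for (1) that solves one linear system per step and approximates $F'$ by Broyden's update (Ref. 3), applied to the projected points as in Josephy (Ref. 4). Their main result, Theorem 4.1 of Ref. 2, gives local Q-superlinear convergence under Lipschitz and nonsingularity assumptions, even when $H$ is not differentiable at the solution.

Their proof follows the two-stage pattern of Broyden, Dennis, and Moré (Refs. 5–7). First, a bounded deterioration lemma and an induction on three inequalities give linear convergence. Then the Dennis–Moré condition is taken from the smooth theory, and a second error estimate converts it into superlinear convergence. Broyden updates have since been analyzed for generalized equations (Ref. 8) and for structured semismooth equations (Ref. 9). For smooth equations, Lin, Ye, and Zhang (Ref. 10) obtained an explicit rate of the form $(c/k)^{k/2}$, again after a separate proof of linear convergence. All the proofs of local Q-superlinear convergence of Broyden's method known to us have these two stages.

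In this paper, we replace them by one inequality. If $D_k$ is the Broyden matrix and $x^*$ is the solution, then for suitable constants $\gamma,\tau>0$ the function

$$\Phi_k=\|D_k-F'(\Pi_C(x^*))\|_F^2+3\gamma^2\|x^k-x^*\|^2$$

satisfies

$$\Phi_{k+1}+4\tau^2\,\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\le\Phi_k$$

whenever $\Phi_k\le\tau^2$ and $x^k\ne x^*$. The iteration therefore stays in the region $\Phi_k\le\tau^2$, and the error ratios are square summable. The proof has the following features:

(i) the only induction hypothesis is $\Phi_k\le\tau^2$;

(ii) the new error $x^{k+1}-x^*$ is estimated only once;

(iii) no result on quasi-Newton methods or piecewise smooth maps is quoted;

(iv) it shows that the denominator of the update can vanish only when the solution has been reached, a case not discussed in Ref. 2.

Several ingredients are known. The Frobenius norm identity (11) below is classical, and its use in telescoping sums can be found in Refs. 5 and 10–12. Potentials that add a matrix error to an error in the iterate appear in the analysis of randomized and greedy quasi-Newton methods (Refs. 13 and 14). What we add is the estimate (9)–(10), which bounds the error ratio by the same quantity that bounds the decrease of $\Phi_k$ from below.

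Section 2 contains two short lemmas. Section 3 derives from them the Newton theorem of Ref. 2, which is not needed later. Section 4 proves the main theorem, and Section 5 records two quantitative consequences.

## 2. Basic Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\Pi_C$ is nonexpansive.

Call $K\subseteq\{1,\dots,m\}$ independent if the rows of $A_K$ and $B$ together are linearly independent. For such $K$, let $P_K$ be the orthogonal projector onto

$$L_K=\{h\mid A_Kh=0,\ Bh=0\},$$

and put

$$N_K=\{A_K^T\lambda+B^T\mu\mid \lambda\ge0,\ \mu\in\Re^p\}\subseteq L_K^\perp,$$

$$X_K=\{x\mid A_K\Pi_C(x)=a_K,\ \ x-\Pi_C(x)\in N_K\}.$$

Thus $x\in X_K$ means that the constraints in $K$ are active at $\Pi_C(x)$ and that the projection problem has a Karush–Kuhn–Tucker multiplier $(\lambda,\mu)$ with $\lambda$ supported in $K$. The sets of matrices defined in Ref. 2 are therefore

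$$\mathscr P(x)=\{P_K\mid K\text{ independent},\ x\in X_K\},$$

$$\mathscr W(x)=\{F'(\Pi_C(x))P+I-P\mid P\in\mathscr P(x)\}.$$

**Remark 2.1.** These finite sets are nonempty. Multipliers exist because the constraints are linear, and we may take one for which the support $K$ of $\lambda$ is minimal. A linear relation among the rows of $A_K$ and $B$ would involve $A_K$, since $B$ has rank $p$. Adding a suitable multiple of it to $(\lambda,\mu)$ would shrink the support while keeping $\lambda\ge0$. So $K$ is independent and $x\in X_K$.

The first lemma is contained in Lemma 2.1 of Ref. 2, where it is partly credited to Pang and Ralph (Ref. 15). We prove it with closed cells, in the spirit of Robinson's normal manifold (Ref. 1).

**Lemma 2.1.** For each $x^*\in\Re^n$ there is $r>0$ such that, if $\|x-x^*\|\le r$ and $P\in\mathscr P(x)$, then

$$P\in\mathscr P(x^*)\qquad\text{and}\qquad P(x-x^*)=\Pi_C(x)-\Pi_C(x^*).$$

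**Proof.** Each $X_K$ is closed, because $\Pi_C$ is continuous and the finitely generated cone $N_K$ is closed. Choose $r$ so that the closed ball of radius $r$ about $x^*$ misses the finitely many $X_K$ that do not contain $x^*$. If $x$ is in this ball and in $X_K$, then $x^*\in X_K$, so $P_K\in\mathscr P(x^*)$. Moreover, $\Pi_C(x)-\Pi_C(x^*)$ lies in $L_K$, while $x-\Pi_C(x)$ and $x^*-\Pi_C(x^*)$ lie in $L_K^\perp$. This gives the identity. □

From now on, $x^*$ is a solution of (1) at which all $W\in\mathscr W(x^*)$ are nonsingular, and $r$ is as in Lemma 2.1. Put

$$z^*=\Pi_C(x^*),\qquad M=F'(z^*),\qquad \sigma=\min_{W\in\mathscr W(x^*)}\|W^{-1}\|^{-1}>0.$$

**Lemma 2.2.** Let $\|x-x^*\|\le r$, $z=\Pi_C(x)$, $P\in\mathscr P(x)$, and $\|D-M\|<\sigma$. Then $V=DP+I-P$ is nonsingular, and $x^+=x-V^{-1}H(x)$ satisfies

$$(\sigma-\|D-M\|)\,\|x^+-x^*\|\le\|D(z-z^*)-[F(z)-F(z^*)]\|. \tag{2}$$

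**Proof.** By Lemma 2.1, $V-(D-M)P\in\mathscr W(x^*)$, so $\|Vh\|\ge(\sigma-\|D-M\|)\|h\|$ for all $h$. Since $P(x-x^*)=z-z^*$ and $H(x^*)=0$,

$$V(x^+-x^*)=V(x-x^*)-[H(x)-H(x^*)]=D(z-z^*)-[F(z)-F(z^*)].\qquad\square$$

For a sequence $\{x^k\}$, we write

$$z^k=\Pi_C(x^k),\qquad e^k=x^k-x^*,\qquad u^k=z^k-z^*,$$

so that $\|u^k\|\le\|e^k\|$.

## 3. Generalized Newton Method

The Newton method of Ref. 2 is $x^{k+1}=x^k-W_k^{-1}H(x^k)$, with any $W_k\in\mathscr W(x^k)$.

**Theorem 3.1.** Let $F$ be continuously differentiable, let $x^*$ solve (1), and let all $W\in\mathscr W(x^*)$ be nonsingular. For $x^0$ close enough to $x^*$, the Newton iterates are well defined and converge Q-superlinearly to $x^*$. The convergence is quadratic if $F'$ is Lipschitz near $z^*$.

**Proof.** Let $\omega(t)$ be the maximum of $\|F'(z)-F'(w)\|$ over $z,w$ within distance $t$ of $z^*$. Choose $t_0\in(0,r]$ with $\omega(t_0)\le\sigma/4$. If $\|e^k\|\le t_0$, then Lemma 2.2 with $D=F'(z^k)$ and the mean value inequality give

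$$\|e^{k+1}\|\le(2/\sigma)\,\omega(\|e^k\|)\,\|e^k\|\le\|e^k\|/2.$$

The claims follow, since $\omega(t)\to0$ as $t\to0$, and $\omega(t)=O(t)$ in the Lipschitz case. □

## 4. Quasi-Newton Method

The quasi-Newton method of Ref. 2 is the following.

Step 0. Choose $x^0\in\Re^n$ and $D_0\in\Re^{n\times n}$.

Step 1. For $k=0,1,\dots$, take any $P_k\in\mathscr P(x^k)$ and set

$$x^{k+1}=x^k-(D_kP_k+I-P_k)^{-1}H(x^k), \tag{3}$$

$$d^k=z^{k+1}-z^k,\qquad y^k=F(z^{k+1})-F(z^k),$$

$$D_{k+1}=D_k+(y^k-D_kd^k)(d^k)^T/\|d^k\|^2. \tag{4}$$

If $d^k=0$, we read (4) as $D_{k+1}=D_k$. The theorem shows that this convention is used only once the solution has been found.

**Theorem 4.1.** Let $F$ be continuously differentiable, let $x^*$ solve (1), let $F'$ be Lipschitz near $z^*=\Pi_C(x^*)$, and let all $W\in\mathscr W(x^*)$ be nonsingular. There exist $\epsilon,\delta>0$ such that, if $\|x^0-x^*\|\le\epsilon$ and $\|D_0-F'(z^*)\|\le\delta$, then for every choice of the $P_k$ the method is well defined and there are numbers $q_k\ge0$ with

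$$\|x^{k+1}-x^*\|\le q_k\|x^k-x^*\|,\qquad \sum_{k=0}^\infty q_k^2\le\frac14. \tag{5}$$

In particular, $\{x^k\}$ converges Q-superlinearly to $x^*$. Moreover, $d^k=0$ only if $x^{k+1}=x^*$.

**Proof.** Put $\tau=\sigma/5$, $R(z)=F(z)-Mz$, and $E_k=D_k-M$. Decrease $r$ so that $F'$ is Lipschitz on the closed ball of radius $r$ about $z^*$, and take a Lipschitz constant $\gamma\ge\tau/r$. Since $R'(z^*)=0$, the mean value inequality gives

$$\|R(z)-R(w)\|\le\gamma t\,\|z-w\|\qquad\text{if }\ \|z-z^*\|,\ \|w-z^*\|\le t\le r. \tag{6}$$

Define

$$\Phi_k=\|E_k\|_F^2+3\gamma^2\|e^k\|^2. \tag{7}$$

With $\epsilon=\tau/(2\gamma)$ and $\delta=\tau/(2\sqrt n)$, we have $\Phi_0\le\tau^2$.

Suppose that $\Phi_k\le\tau^2$. Then $\|E_k\|\le\tau$ and $\|e^k\|\le r$. By Lemma 2.2, the step (3) is defined, and (2) and (6) give

$$4\tau\|e^{k+1}\|\le\|E_ku^k-[R(z^k)-R(z^*)]\|\le\|E_ku^k\|+\gamma\|e^k\|\,\|u^k\|. \tag{8}$$

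Let $v=d^k/\|d^k\|$, or $v=0$ if $d^k=0$, and define $\alpha_k\ge0$ by

$$\alpha_k^2=\|E_kv\|^2+\gamma^2\|e^k\|^2.$$

Note that $\alpha_k^2\le\Phi_k\le\tau^2$. We show that $\alpha_k$ controls both the error ratio and the decrease of $\Phi_k$.

*The error ratio.* The vectors $u^k$ and $u^{k+1}$ differ by a multiple of $v$, so

$$u^k=(v^Tu^k)\,v+(I-vv^T)u^{k+1}. \tag{9}$$

Hence $\|E_ku^k\|\le\|E_kv\|\,\|u^k\|+\tau\|e^{k+1}\|$, and (8) becomes

$$3\tau\|e^{k+1}\|\le(\|E_kv\|+\gamma\|e^k\|)\,\|u^k\|\le\sqrt2\,\alpha_k\|u^k\|.$$

With $q_k=\alpha_k/(2\tau)\le1/2$, and since $\sqrt2/3<1/2$, we obtain

$$\|e^{k+1}\|\le q_k\|u^k\|\le q_k\|e^k\|. \tag{10}$$

*The decrease.* By (4), $E_{k+1}$ agrees with $E_k$ on $v^\perp$. Computing Frobenius norms in an orthonormal basis containing $v$ gives

$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\|E_kv\|^2+\|E_{k+1}v\|^2, \tag{11}$$

which is trivial if $v=0$. Also by (4), $E_{k+1}d^k=R(z^{k+1})-R(z^k)$. By (10), both $z^k$ and $z^{k+1}$ are within $\|e^k\|$ of $z^*$, so (6) gives $\|E_{k+1}v\|\le\gamma\|e^k\|$. Together with $\|e^{k+1}\|\le\|e^k\|/2$, this yields

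$$\Phi_{k+1}\le\|E_k\|_F^2-\|E_kv\|^2+(1+3/4)\gamma^2\|e^k\|^2\le\Phi_k-\alpha_k^2. \tag{12}$$

Thus $\Phi_{k+1}\le\tau^2$, and by induction (10) and (12) hold for every $k$. Summing (12) gives $\sum_k\alpha_k^2\le\Phi_0\le\tau^2$, which proves (5).

Finally, if $d^k=0$, then $u^k=u^{k+1}$, and (10) gives $\|e^{k+1}\|\le\|e^{k+1}\|/2$. Hence $x^{k+1}=x^*$. □

## 5. Quantitative Aspects

The bound (5) gives, for normal maps, a rate of the kind obtained in Ref. 10 for smooth equations.

**Corollary 5.1.** Under the assumptions of Theorem 4.1, including those on $x^0$ and $D_0$,

$$\|x^k-x^*\|\le(4k)^{-k/2}\,\|x^0-x^*\|,\qquad k\ge1.$$

**Proof.** By the arithmetic–geometric mean inequality, $\prod_{j<k}q_j\le\big(k^{-1}\sum_{j<k}q_j^2\big)^{k/2}\le(4k)^{-k/2}$. □

**Remark 5.1.** The radius $\delta$ constructed in Ref. 2 has no explicit dependence on $n$. The factor $1/\sqrt n$ in our $\delta$ can also be removed, at the price of a larger constant in (5).

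Let $\Psi_k=\|E_k\|^2+3\gamma^2\|e^k\|^2$. The hypothesis $\Phi_k\le\tau^2$ was used only to get $\|E_k\|\le\tau$, $\|e^k\|\le r$, and $\alpha_k\le\tau$. All three follow from $\Psi_k\le\tau^2$. Moreover,

$$E_{k+1}E_{k+1}^T=E_k(I-vv^T)E_k^T+(E_{k+1}v)(E_{k+1}v)^T$$

gives $\|E_{k+1}\|^2\le\|E_k\|^2+\gamma^2\|e^k\|^2$, and so $\Psi_{k+1}\le\Psi_k$. Therefore (10) and (12) hold for all $k$ with the same $\epsilon$ and with $\delta=\tau/2=\sigma/10$. The convergence is again Q-superlinear, now with $q_k\le1/2$ and $\sum_kq_k^2\le\Phi_0/(4\tau^2)\le(n+3)/16$.
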